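# LEARNING PROBABILISTIC AUTOMATA PROPERLY FROM MULTIPLICITY QUERIES IS AS HARD AS REFUTING RANDOM FORMULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior of a probabilistic automaton can be identified in polynomial time from multiplicity and equivalence queries, but the automaton obtained may have negative weights. We show that this defect cannot be repaired, assuming that, for some $k$, random $k$-CNF formulas with linearly many clauses cannot be refuted in randomized polynomial time (for $k=3$, this is Feige's hypothesis). Suppose that an algorithm receives a length $L$ and a $\mathbb Q$-automaton equivalent to a hidden Markov model of size $s$ over two letters. Under the assumption, it cannot find in polynomial time any hidden Markov model, however many states it uses, whose distribution on strings of length $L$ is within total variation distance $1-1/s$ of the target. Hence exact probabilities, conditional samples, and equivalence queries together do not suffice for proper learning. Under the same assumption, probabilistic acceptors are not properly PAC-learnable with multiplicity queries, even under the uniform distribution. We also prove, with no assumption, that the number of states needed to approximate a distribution on strings is not bounded by any polynomial in the length and in the nonnegative ranks of its Hankel matrices.

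**Key words.** proper learning, PAC-learning, multiplicity queries, multiplicity automata, probabilistic automata, hidden Markov models, nonnegative rank, random formulas

**AMS subject classifications.** 68Q32, 68Q45, 68Q17, 68Q70

## 1. Introduction.

Learning a probabilistic automaton from examples alone appears to be infeasible. Approximate maximum likelihood training is hard over large alphabets [1], and small automata can encode parities with noise [15], [17]. Queries change the situation. Extending Angluin's algorithm for deterministic automata [3], Bergadano and Varricchio [7] showed that every automaton with rational multiplicities can be identified in polynomial time from multiplicity and equivalence queries (see also [6]). For a probabilistic automaton, a multiplicity query asks for the probability of a string. More recently, hidden Markov models have been learned from conditional samples, first under a nondegeneracy condition [14] and then, by Liu and Moitra [16], in general.

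These algorithms are *improper*: their output is not a probabilistic automaton. The algorithm of [7] returns a $\mathbb Q$-automaton, whose weights may be negative, and that of [16] returns a sampler which solves a convex program for each letter. In §6 of [7] the authors point out that, for this reason, they obtain predictability and not proper PAC-learnability. One would like to recover a machine with states and transition probabilities, even at the price of using many more states than the target and of making a small error.

Earlier negative results do not exclude this. A noisy parity is easily recovered from probability queries. Exact nonnegative matrix factorization is NP-hard [21], but an explicit matrix always has a nonnegative factorization of polynomial size. Some nonnegative $\mathbb Q$-automata have no probabilistic equivalent [10], and nonnegative rank may be exponentially larger than rank [12]. Our learner, however, is promised that a small probabilistic automaton exists.

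We give a negative answer, assuming that random $k$-CNF formulas of large constant density are hard to refute (Hypothesis 2.3). The difficulty remains after the behavior has been completely learned. Given a $\mathbb Q$-automaton equivalent to a hidden Markov model of size $s$, no polynomial-time algorithm finds a hidden Markov model within total variation distance $1-1/s$ on strings of a prescribed length (Theorem 6.1). The number of states of the output is limited only by the running time. Under the same hypothesis, probabilistic acceptors, which are the automata considered in [7], cannot be properly learned to inverse polynomial accuracy under the uniform distribution (Theorem 6.2).

The construction also has an unconditional consequence. Observation tables succeed because the number of states of a minimal $\mathbb Q$-automaton is the rank of the Hankel matrix [8]. Nisan [18] asked whether nonnegative rank plays the same role for nonnegative weights, and Fournier, Malod, Szusterman, and Tavenas [13] showed that the exact analogue fails. We show that it fails by more than any polynomial, even for very coarse approximation (Theorem 5.1).

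The idea is as follows. A string lists some variables of a formula and then two sets $X$ and $Y$. The listed variables and the clauses of the formula determine a set $B$. A string has probability zero when $X\cap Y$ consists of a single element of $B$. Negative weights produce these zeros by cancellation. A probabilistic automaton must instead remember enough to avoid them. If the formula has a satisfying assignment, one bit for each listed variable confines $B$ to a small set, and only that part of $X$ needs to be remembered. If the formula is random, no short summary of the list confines $B$, and much more of $X$ must be remembered.

Some ingredients come from elsewhere. The function $(|X\cap Y|-1)^2$ is the standard example separating rank from nonnegative rank [12]. Lemma 4.4 is a version for sparse sets of Razborov's corruption lemma [19] (cf. [4]), proved with the conditioning used in [5]. Refutation of random formulas was introduced as a source of hardness by Feige [11], and was applied to learning without queries in, for example, [9].

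## 2. Multiplicity automata and probabilistic automata.

Let $A=\{0,1\}$ and $[n]=\{1,\dots,n\}$. An *automaton* with $N$ states is a triple $(\lambda,\mu,\gamma)$, where $\lambda\in\mathbb R^N$ is a row vector, $\gamma\in\mathbb R^N$ is a column vector, and $\mu:A^*\to\mathbb R^{N\times N}$ is a morphism. Its *behavior* is $H(w)=\lambda\mu(w)\gamma$. For a finite set $E$ of strings we write $H(E)=\sum_{w\in E}H(w)$. A *$\mathbb Q$-automaton* has rational entries. Its *size* is the maximum of $N$ and the bit lengths of the entries of $\lambda,\mu(0),\mu(1),\gamma$.

An automaton is *positive* if all of its entries are nonnegative. We consider two kinds of probabilistic automata, both positive and both having a probability vector as $\lambda$.

- In an *acceptor*, $\mu(0)$ and $\mu(1)$ are stochastic and $\gamma\in\{0,1\}^N$. Then $H(w)$ is the probability of accepting $w$.
- In a *generator*, $\mu(0)+\mu(1)$ is stochastic and all entries of $\gamma$ are $1$. Then $H(w)$ is the probability that the output begins with $w$, so that $H$ is a distribution on each $A^L$.

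Generators are hidden Markov models which emit letters on their edges. Emitting from the states instead changes the number of states by a factor of at most $2$.

DEFINITION 2.1. *The* overlap *of two distributions $P,G$ on $A^L$ is*
$$\operatorname{ov}_L(P,G)=\sum_{w\in A^L}\min(P(w),G(w)).$$
*Their total variation distance is $1-\operatorname{ov}_L(P,G)$.*

Let $S$ be nonnegative on $A^\ell$, with $S(A^\ell)>0$. Concatenate infinitely many independent strings of length $\ell$, each with distribution $S/S(A^\ell)$. We denote by $P_S(u)$ the probability that the result begins with $u$.

LEMMA 2.2. *From a $\mathbb Q$-automaton for $S$ with $d$ states one can compute, in time polynomial in its size and in $\ell$, a $\mathbb Q$-automaton for $P_S$ with $d\ell$ states. If the given automaton is positive, then $P_S$ is the behavior of a generator with at most $d\ell$ states.*

*Proof.* Put $z_t=(\mu(0)+\mu(1))^{\ell-t}\gamma$ and $M=S(A^\ell)=\lambda z_0$. Take $\ell$ layers of $d$ states, numbered $0,\dots,\ell-1$. The initial vector $\lambda'$ is $\lambda$ on layer $0$. On a letter $a$, the matrix $\mu'(a)$ leads from layer $t<\ell-1$ to layer $t+1$ by $\mu(a)$, and from layer $\ell-1$ to layer $0$ by $\mu(a)\gamma\lambda/M$. The final vector $\gamma'$ is $z_t/M$ on layer $t$. This automaton has behavior $P_S$, and it satisfies $\lambda'\gamma'=1$ and $(\mu'(0)+\mu'(1))\gamma'=\gamma'$.

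In the positive case, states with $\gamma'_i=0$ lead only to states of the same kind and may be deleted. The initial weights $\lambda'_i\gamma'_i$ and the transition weights $\mu'(a)_{ij}\gamma'_j/\gamma'_i$ then define an equivalent generator. □

We finally state our assumption. For $u\in[n]^k$ and $e\in\{0,1\}^k$, let $[u,e]$ be the clause which forbids the variables $u_1,\dots,u_k$ to take the values $e_1,\dots,e_k$ simultaneously. A *random formula of density $\Delta$* consists of $\Delta n$ independent clauses $[u,e]$, each uniform among those with distinct variables.

A *refuter* for density $\Delta$ is a randomized polynomial-time algorithm with two properties. It answers "unsatisfiable" with probability at most $1/3$ on every satisfiable formula. It answers "unsatisfiable" with probability at least $2/3$ on a fraction $1-o(1)$ of the formulas of density $\Delta$.

HYPOTHESIS 2.3. *There is a $k\ge3$ such that random $k$-CNF formulas have no refuter for any constant density $\Delta$.*

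For $k=3$ this is Hypothesis 1 of Feige [11], stated for randomized algorithms. The known polynomial-time refutation algorithms need about $n^{k/2}$ clauses [2].

## 3. The target.

We associate with every $k$-CNF formula $\varphi$ on $n$ variables a nonnegative function $S_\varphi$ on strings.

### 3.1. Parameters.

Fix integers $k\ge3$ and $C\ge1$. Choose a power $p$ of $1/2$ such that
$$\frac1{240p}\ \ge\ (k+2)\bigl(2C(k+2)+3\bigr)+5. \tag{1}$$
Then choose an integer $b$ so large that, with $q=2^{kb}$, $q'=(2^k-1)^b$, and $\theta=p^2q$,
$$2kb+q'+1\le\theta. \tag{2}$$
This is possible because $q'/q\to0$ as $b\to\infty$. Note that $\theta$ is an integer.

All of these numbers are constants, and **throughout, $n$ is assumed to be sufficiently large in terms of the constants**. Put
$$m=\lceil\log_2n\rceil,\qquad R=2^{\theta m},\qquad s=R^2 .$$
Thus $n\le R\le(2n)^\theta$, and every quantity $m^{O(1)}$ is smaller than any fixed positive power of $R$. Finally, let
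$$\Lambda=(\{0,1\}^k)^b,\qquad J=[m]\times\Lambda,\qquad |J|=mq .$$

### 3.2. Blocks.

A *block* is a binary string $w=v_1\cdots v_k\,x\,y$ made of $k+2$ *segments* of fixed lengths.

- Each $v_l$ consists of $mb$ fields of $m$ bits. They encode variables $v_l(i,t)\in[n]$, for $i\in[m]$ and $t\in[b]$.
- The segment $x$ has one field of $\log_2(1/p)$ bits for each $j\in J$. We let $X\subseteq J$ be the set of those $j$ whose field contains only ones. The segment $y$ defines $Y\subseteq J$ in the same way.

Let $\ell=O(m^2)$ be the length of a block, and let $\Omega\subseteq A^\ell$ be the set of blocks. At least half of the $m$-bit fields encode a variable, so $|\Omega|\ge2^{\ell-kbm}\ge 2^\ell/R$. In a uniformly chosen block the segments are independent, and each of $X$ and $Y$ contains each element independently with probability $p$.

DEFINITION 3.1. *Write $u(i,t)=(v_1(i,t),\dots,v_k(i,t))$. An element $(i,\sigma)\in J$ is* backed *if $[u(i,t),\sigma_t]$ is a clause of $\varphi$ for every $t\in[b]$. Let $B$ be the set of backed elements. We put $S_\varphi(w)=0$ for $w\notin\Omega$, and for $w\in\Omega$*
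$$S_\varphi(w)=(|X\cap Y|-1)^2+|(X\cap Y)\setminus B| .$$

We have $0\le S_\varphi\le|J|^2$. Two sets of blocks will be important:
$$Z=\{w\in\Omega: X\cap Y=\emptyset\},\qquad F=\{w\in\Omega: X\cap Y=\{j\}\text{ for some }j\in B\}.$$
The function $S_\varphi$ equals $1$ on $Z$ and $0$ on $F$. Since $1-p^2\ge4^{-p^2}$,
$$|Z|/|\Omega|=(1-p^2)^{mq}\ge R^{-2}. \tag{3}$$

### 3.3. Automata for the target.

By a *test* we mean a deterministic automaton with at most $R\,m^{O(1)}$ states which accepts only blocks. We identify a test with its characteristic function.

LEMMA 3.2. *For every $\varphi$, the function $S_\varphi$ is a sum with coefficients $\pm1$ of $|J|^2+1$ tests, which can be constructed from $\varphi$ in time polynomial in $n$.*

*Proof.* Put $W=|X\cap Y|$. On $\Omega$ we have
$$S_\varphi=1+W(W-1)-|X\cap Y\cap B|. \tag{4}$$
Membership in $\Omega$ is checked with a position counter and a constant amount of further memory. The term $W(W-1)$ counts the ordered pairs $j\ne j'$ which lie in $X\cap Y$, and each pair is checked with a constant number of flags. The last term is a sum over $j=(i,\sigma)$. To check whether $j$ is backed, store the $kb$ fields $v_l(i,t)$ belonging to this $i$. They take $2^{kbm}\le R$ values. □

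LEMMA 3.3. *If $\varphi$ is satisfiable, then $S_\varphi$ is a sum of $2|J|^2$ tests, all with coefficient $1$.*

*Proof.* Let $\alpha$ be a satisfying assignment, and write $\alpha(u)=(\alpha(u_1),\dots,\alpha(u_k))$. For a block $w$, define
$$K=\{(i,\sigma)\in J:\ \sigma_t\ne\alpha(u(i,t))\text{ for all }t\in[b]\}.$$
Then $|K|=mq'$. Since $\alpha$ satisfies every clause, $B\subseteq K$. Put $c=|X\cap Y\cap K|$. By (4),
$$S_\varphi=(c-1)^2+|(X\cap Y\cap K)\setminus B|+\bigl(W(W-1)-c(c-1)\bigr). \tag{5}$$

Consider a deterministic automaton which holds the field that it is reading and, at the end of each field $v_l(i,t)$, records the bit $\alpha(v_l(i,t))$. After $v_k$, these $kbm$ bits determine $K$. While reading $x$, it records $X\cap K$ in $mq'$ bits. While reading $y$, it computes $c$. It may also store the $kb$ fields belonging to one prescribed $i$, and flags for two prescribed elements of $J$. By (2), its number of states is at most
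$$2^{m+kbm+q'm+kbm}\,m^{O(1)}\le R\,m^{O(1)}.$$

Each of the following conditions can therefore be checked by a test:

- $(c-1)^2\ge h$, for $h=1,\dots,|J|^2$;
- $j\in(X\cap Y\cap K)\setminus B$, for $j\in J$;
- $j,j'\in X\cap Y$ and $\{j,j'\}\not\subseteq K$, for ordered pairs $j\ne j'$.

The three groups of tests add up to the three terms of (5). □

Our two targets are
$$P_\varphi=P_{S_\varphi}\qquad\text{and}\qquad f_\varphi=S_\varphi/(2|J|^2).$$

COROLLARY 3.4. *For every $\varphi$, $\mathbb Q$-automata of size at most $s$ for $P_\varphi$ and $f_\varphi$ can be constructed in time polynomial in $n$. If $\varphi$ is satisfiable, then $P_\varphi$ is the behavior of a generator of size at most $s$, and $f_\varphi$ is the behavior of an acceptor of size at most $s$.*

*Proof.* Take the disjoint union of the tests of Lemma 3.2 or of Lemma 3.3, and put the coefficients in the initial vector. For $f_\varphi$, divide that vector by $2|J|^2$. For $P_\varphi$, apply Lemma 2.2. The resulting automata have $R\,m^{O(1)}\le s$ states and entries of $m^{O(1)}$ bits. □

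The probabilistic automata depend on the satisfying assignment, but their behaviors do not. This will allow us to answer every query without knowing the assignment.

## 4. Random formulas.

We now show that, for a random formula, no positive automaton with $s^C$ states comes close to the target. The main step is that an automaton of this size which gives weight to the typical blocks of $Z$ must also give weight to $F$.

We use one standard fact about relative entropy. If the reference measure is a product, then the relative entropy of a distribution is at least the sum of the relative entropies of its marginals. We call this *superadditivity*.

### 4.1. Uniform formulas.

Define the constants
$$\tau=2^{4kq+2},\qquad \eta=\frac{2^{-k-1}}{3b\,\tau^k}.$$
For a formula of density $\Delta$, put $\rho=\Delta n/(2n)^k$. Let $\chi_e(u)=1/\rho$ if $[u,e]$ is a clause of $\varphi$, and $\chi_e(u)=0$ otherwise.

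DEFINITION 4.1. *The formula $\varphi$ is* uniform *if no two of its clauses have the same tuple of variables and, for all $e\in\{0,1\}^k$ and all $g_1,\dots,g_k:[n]\to[0,1]$,*
$$\Bigl|\,\mathbf E_{u\in[n]^k}\Bigl[(\chi_e(u)-1)\prod_{l}g_l(u_l)\Bigr]\Bigr|\le\eta. \tag{6}$$

LEMMA 4.2. *There is a constant $\Delta$ such that a random formula of density $\Delta$ is uniform with probability $1-o(1)$.*

*Proof.* Two clauses have the same tuple with probability $O(n^{2-k})=o(1)$. Since the expression in (6) is linear in each $g_l$, it suffices to consider characteristic functions of sets $U_l$. Let $\omega$ be the fraction of clauses which have sign vector $e$ and tuple in $U_1\times\dots\times U_k$. If the tuples are distinct, the left side of (6) is $\bigl|2^k\omega-\prod_l|U_l|/n\bigr|$. The expectation of $2^k\omega$ is $\prod_l|U_l|/n+O(1/n)$. By Hoeffding's inequality, $2^k\omega$ differs from its expectation by more than $\eta/2$ with probability at most $2\exp(-\Delta n\,4^{-k}\eta^2/2)$. For large $\Delta$, a union bound over the $2^{kn+k}$ choices of $e$ and of the sets gives the result. □

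We fix this $\Delta$. In the rest of §4, $\varphi$ is a uniform formula of density $\Delta$. Unless otherwise stated, expectations refer to a uniformly chosen block.

### 4.2. The segments which list variables.

The next lemma says that weak conditions, imposed on $v_1,\dots,v_k$ separately, cannot confine $B$ to a small set.

LEMMA 4.3. *Let $f_1(v_1),\dots,f_k(v_k)$ take values in $[0,1]$, and suppose that $\mathbf Ef_l\ge2^{-qm}$ for all $l$. Then there is a set $I\subseteq J$ with $|I|\ge|J|/2$ such that, for all $j\in I$,*
$$\mathbf E\Bigl[\mathbf 1_{j\in B}\prod_lf_l\Bigr]\ \ge\ \frac1R\prod_l\mathbf Ef_l .$$

*Proof.* We first extend (6) to $b$ clauses. Let $u^1,\dots,u^b$ be independent and uniform in $[n]^k$, let $\sigma\in\Lambda$, and let $g_l:[n]^b\to[0,1]$. We have
$$\prod_t\chi_{\sigma_t}(u^t)-1=\sum_t\bigl(\chi_{\sigma_t}(u^t)-1\bigr)\prod_{t'<t}\chi_{\sigma_{t'}}(u^{t'}).$$
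In the $t$th term, fix all tuples except $u^t$ and apply (6). Since $\mathbf E\chi_e\le1+\eta$ and $\eta\le1/b$, we obtain
$$\Bigl|\mathbf E\Bigl[\Bigl(\prod_t\chi_{\sigma_t}(u^t)-1\Bigr)\prod_lg_l(u^1_l,\dots,u^b_l)\Bigr]\Bigr|\le b\eta(1+\eta)^{b}\le3b\eta. \tag{7}$$

Now regard $f_l/\mathbf Ef_l$ as a probability density on $([n]^b)^m$. It is bounded by $2^{qm}$, so its relative entropy with respect to the uniform measure is at most $qm$ bits. Let $g_{l,i}$ be its marginal density on the $i$th factor. By superadditivity,
$$\sum_i\sum_l\mathbf E[g_{l,i}\log_2g_{l,i}]\le kqm .$$
Hence the inner sum is at most $2kq$ for at least $m/2$ indices $i$. Let $I$ consist of all $(i,\sigma)$ with such an index $i$.

Fix $j=(i,\sigma)\in I$. Since $z\log_2z\ge-1$ for $z\ge0$, the density $g_{l,i}$ gives mass at most $(2kq+1)/\log_2\tau=1/2$ to the set where it exceeds $\tau$. Thus $\min(g_{l,i},\tau)$ has mean at least $1/2$. Applying (7) to the functions $\min(g_{l,i},\tau)/\tau$, we find
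$$\frac{\mathbf E[\mathbf 1_{j\in B}\prod_lf_l]}{\prod_l\mathbf Ef_l}
=\rho^b\,\mathbf E\Bigl[\prod_t\chi_{\sigma_t}\prod_lg_{l,i}\Bigr]
\ge\rho^b\bigl(2^{-k}-3b\eta\tau^k\bigr)=2^{-k-1}\rho^b .$$
Finally, $\rho^b\ge n^{-kb}\ge R^{-1/2}$ by (2), so the last quantity is at least $1/R$. □

### 4.3. The segments which list sets.

The following lemma does not involve the formula.

LEMMA 4.4. *Let $I\subseteq J$ satisfy $p^2|I|\ge16$, and let $f(x)$ and $g(y)$ take values in $[0,1]$. Then*
$$\sum_{j\in I}\mathbf E\bigl[fg\,\mathbf 1_{X\cap Y=\{j\}}\bigr]\ \ge\ \mathbf E\bigl[fg\,\mathbf 1_{X\cap Y=\emptyset}\bigr]-\exp(-p|I|/120).$$

*Proof.* We make three reductions. By taking conditional expectations, we may assume that $f$ and $g$ depend only on $X$ and $Y$, respectively. By conditioning on $X\setminus I$ and $Y\setminus I$, we may assume that the universe is $I$: if these two sets intersect, then both expectations vanish. Since a function with values in $[0,1]$ is an average of characteristic functions, we may assume that $fg$ is the characteristic function of an event $\mathcal E=\{X\in\mathcal X,\ Y\in\mathcal Y\}$.

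Let $\nu$ be the law of $(X,Y)$ given $X\cap Y=\emptyset$, and let $\nu_j$ be its law given $X\cap Y=\{j\}$. If $\nu(\mathcal E)<\exp(-p|I|/120)$, the right side of the inequality is negative. Otherwise, write $\nu(\mathcal E)=\exp(-d)$ with $d\le p|I|/120$. The event $X\cap Y=\{j\}$ is at least $p^2$ times as likely as the event $X\cap Y=\emptyset$, and $p^2|I|\ge16$. It therefore suffices to prove that
$$\sum_j\nu_j(\mathcal E)\ge\frac{|I|}{16}\,\nu(\mathcal E). \tag{8}$$

Put $r=2p/(1+p)$, so that $p\le r\le1/4$. We generate $\nu$ as follows. Independently for each $j$, choose an *owner* $O_j$ uniformly in $\{1,2\}$ and a bit $\beta_j$ with mean $r$. If $\beta_j=1$, put $j$ in $X$ when $O_j=1$ and in $Y$ when $O_j=2$.

Fix $j$, and let $o$ denote the owners of the other elements. Given $o$, the sets $X\setminus\{j\}$ and $Y\setminus\{j\}$ are independent. Let $\xi_0$ and $\xi_1$ be the probabilities, given $o$, that $X\setminus\{j\}\in\mathcal X$ and that $X\cup\{j\}\in\mathcal X$, respectively. Define $\zeta_0$ and $\zeta_1$ from $Y$ and $\mathcal Y$ in the same way. Call $o$ *bad* if $\xi_1<\xi_0/2$ or $\zeta_1<\zeta_0/2$. Then
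$$\nu_j(\mathcal E)=\mathbf E_o[\xi_1\zeta_1]\ge\tfrac14\bigl(\mathbf E_o[\xi_0\zeta_0]-\mathbf E_o[\xi_0\zeta_0\mathbf 1_{\rm bad}]\bigr). \tag{9}$$

For the first term, note that $\mathbf E_o[\xi_0\zeta_0]\ge\nu(\mathcal E\text{ and }\beta_j=0)$. By Jensen's inequality,
$$\mathbf E_\nu\Bigl[\sum_j\beta_j\Bigm|\mathcal E\Bigr]\le\ln\frac{\mathbf E_\nu\exp(\sum_j\beta_j)}{\nu(\mathcal E)}\le1.72\,r|I|+d\le\frac{|I|}2 .$$
Consequently,
$$\sum_j\mathbf E_o[\xi_0\zeta_0]\ge\frac{|I|}2\,\nu(\mathcal E). \tag{10}$$

For the second term, let $\kappa_j$ be the relative entropy, in nats, of the law of $\beta_j$ given $O$ and $\mathcal E$ with respect to a bit of mean $r$, averaged over the law of $O$ given $\mathcal E$. Conditioning on $\mathcal E$ has relative entropy $d$. The chain rule and superadditivity therefore give $\sum_j\kappa_j\le d$.

Suppose that $\xi_1<\xi_0/2$ and $\zeta_0>0$. Given $o$, the event "$O_j=1$ and $\mathcal E$" has probability at least $\frac12(1-r)\xi_0\zeta_0\ge\frac38\xi_0\zeta_0$. Given this event as well, the mean of $\beta_j$ is
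$$r'=\frac{r\xi_1}{r\xi_1+(1-r)\xi_0}\le\frac r{2-r}\le\frac{4r}7 .$$
The corresponding relative entropy is at least $(r-r')^2/(2r)\ge r/11$. The case $\zeta_1<\zeta_0/2$ is symmetric, with $O_j=2$. It follows that $\kappa_j\,\nu(\mathcal E)\ge\frac r{30}\mathbf E_o[\xi_0\zeta_0\mathbf 1_{\rm bad}]$, and hence
$$\sum_j\mathbf E_o[\xi_0\zeta_0\mathbf 1_{\rm bad}]\le\frac{30d}r\,\nu(\mathcal E)\le\frac{|I|}4\,\nu(\mathcal E). \tag{11}$$
Now (8) follows from (9), (10), and (11). □

### 4.4. Positive automata.

Put $\delta=R^{-1/(240p)}=2^{-pqm/240}$. We first combine the two preceding lemmas.

LEMMA 4.5. *Let $f=f_1(v_1)\cdots f_k(v_k)f_{k+1}(x)f_{k+2}(y)$, where every factor takes values in $[0,1]$. Then*
$$\mathbf E[f\mathbf 1_Z]\le R\,\mathbf E[f\mathbf 1_F]+\delta .$$

*Proof.* If $\mathbf Ef_l<2^{-qm}$ for some $l\le k$, then the left side is less than $\delta$. Otherwise, take $I$ from Lemma 4.3. We have $p^2|I|\ge\theta m/2\ge16$ and $\exp(-p|I|/120)\le\delta$. Write $\pi=\prod_{l\le k}\mathbf Ef_l\le1$. By the independence of the segments and Lemmas 4.3 and 4.4,
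$$\begin{aligned}
\mathbf E[f\mathbf 1_F]&\ge\sum_{j\in I}\mathbf E\Bigl[\mathbf 1_{j\in B}\prod_{l\le k}f_l\Bigr]\,\mathbf E\bigl[f_{k+1}f_{k+2}\mathbf 1_{X\cap Y=\{j\}}\bigr]\\
&\ge\frac\pi R\bigl(\mathbf E[f_{k+1}f_{k+2}\mathbf 1_Z]-\delta\bigr)\ \ge\ \frac1R\bigl(\mathbf E[f\mathbf 1_Z]-\delta\bigr).\qquad\square
\end{aligned}$$

LEMMA 4.6. *Let $\mu$ and $\gamma$ be nonnegative, of dimension $N\le s^C$. There is a set $\Gamma\subseteq Z$ with $|\Gamma|\ge|\Omega|/(2R^2)$ such that, for every nonnegative $\lambda$, the behavior $H$ of $(\lambda,\mu,\gamma)$ satisfies*
$$H(\Gamma)\le R\,H(F)+R^{-5}H(\Omega). \tag{12}$$

*Proof.* Distinguishing the state at the beginning of each segment, we have on $\Omega$
$$H(w)=\sum_{i_0,\dots,i_{k+1}}\lambda_{i_0}\,\mu(v_1)_{i_0i_1}\cdots\mu(v_k)_{i_{k-1}i_k}\,\mu(x)_{i_ki_{k+1}}\,(\mu(y)\gamma)_{i_{k+1}} .$$
Discard the terms in which the factor of some segment vanishes identically, and rescale the remaining factors to have mean $1$. This gives $H=\sum_c\omega_cf^c$ on $\Omega$, where $\omega_c\ge0$ and $\sum_c\omega_c=H(\Omega)/|\Omega|$. There are at most $N^{k+2}$ products $f^c$, and they do not depend on $\lambda$.

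Put $\Theta=R^{2C(k+2)+3}$. Let $\Gamma$ be the set of blocks in $Z$ at which no factor of any $f^c$ exceeds $\Theta$. By Markov's inequality, the blocks removed from $Z$ form a fraction at most
$$(k+2)N^{k+2}/\Theta\le(k+2)R^{-3}$$
of $\Omega$. Together with (3), this gives the bound on $|\Gamma|$.

Let $\bar f^c$ be obtained from $f^c$ by replacing each factor with its minimum with $\Theta$. Then $\bar f^c\le f^c$, with equality on $\Gamma$. By Lemma 4.5, applied to $\bar f^c/\Theta^{k+2}$, and by (1),
$$\mathbf E[f^c\mathbf 1_\Gamma]\le\mathbf E[\bar f^c\mathbf 1_Z]\le R\,\mathbf E[\bar f^c\mathbf 1_F]+\Theta^{k+2}\delta\le R\,\mathbf E[f^c\mathbf 1_F]+R^{-5}.$$
Multiplying by $|\Omega|\,\omega_c$ and summing over $c$ yields (12). □

### 4.5. The lower bounds.

Inequality (12) forces a small error on each block. For generators, these errors accumulate. Put
$$T=8R^6,\qquad L=T\ell\le s^4 .$$

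THEOREM 4.7. *Let $\varphi$ be a uniform formula, with the parameters chosen as above and $n$ sufficiently large.*

(a) *If $G$ is the behavior of a generator with at most $s^C$ states, then $\operatorname{ov}_L(P_\varphi,G)\le\exp(-s)$.*

(b) *If $H$ is the behavior of a positive automaton with at most $s^C$ states, then*
$$2^{-\ell}\sum_{w\in A^\ell}|H(w)-f_\varphi(w)|>s^{-3}.$$

*Proof.* In each case, let $\Gamma$ be the set given by Lemma 4.6.

(a) Define $\psi$ on $A^\ell$ to be $0$ on $F$, $1+1/R$ on $\Gamma$, and $1$ elsewhere. For $w_1,\dots,w_T\in A^\ell$, put $\Psi(w_1\cdots w_T)=\prod_t\psi(w_t)$.

Given any prefix of positive probability, the law of the next $\ell$ letters of the generator is the behavior $H$ of the same generator with another initial distribution. By (12),
$$\sum_{w\in A^\ell}H(w)\psi(w)=1-H(F)+H(\Gamma)/R\le1+R^{-6}.$$
By induction on the number of factors, $\mathbf E_G\Psi\le\exp(TR^{-6})=\exp(8)$.

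Under $P_\varphi$, the strings $w_t$ are independent with law $D=S_\varphi/S_\varphi(\Omega)$. We have $D(F)=0$ and $D(\Gamma)\ge1/(2R^2|J|^2)\ge R^{-3}$. Hence
$$\mathbf E_D[1/\psi]=1-\frac{D(\Gamma)}{R+1}\le1-\frac{R^{-4}}2,\qquad\text{and so}\qquad\mathbf E_{P_\varphi}[1/\Psi]\le\exp(-4R^2).$$
By the Cauchy–Schwarz inequality on the support of $P_\varphi$,
$$\operatorname{ov}_L(P_\varphi,G)\le\sum_{w\in A^L}\sqrt{P_\varphi(w)G(w)}\le\sqrt{\mathbf E_G\Psi\cdot\mathbf E_{P_\varphi}[1/\Psi]}\le\exp(4-2R^2)\le\exp(-s).$$

(b) Suppose that the inequality fails. Then the sum of $|H-f_\varphi|$ over $\Omega$ is at most $R^{-6}2^\ell\le R^{-5}|\Omega|$. We have $f_\varphi(F)=0$, $f_\varphi(\Omega)\le|\Omega|$, and $f_\varphi(\Gamma)=|\Gamma|/(2|J|^2)\ge R^{-3}|\Omega|$. Therefore
$$H(F)\le R^{-5}|\Omega|,\qquad H(\Omega)\le2|\Omega|,\qquad H(\Gamma)\ge(R^{-3}-R^{-5})|\Omega| .$$
Now (12) gives $R^{-3}\le R^{-4}+3R^{-5}$, which is false for $R\ge3$. □

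## 5. Nonnegative ranks of Hankel matrices.

For a nonnegative function $P$ on $A^L$ and $0\le t\le L$, the *Hankel matrix at position $t$* has entries $P(uv)$, with $u\in A^t$ and $v\in A^{L-t}$. Its *nonnegative rank* is the least number of nonnegative matrices of rank one which add up to it. If $P$ is computed by a positive automaton with $N$ states, all of these ranks are at most $N$.

The proof of Theorem 4.7 cut each block at $k+1$ positions simultaneously. We now show that the nonnegative rank at a single position could not have given the bound. No hypothesis is used in this section.

THEOREM 5.1. *For every $C$ there are arbitrarily large integers $s$ and distributions $P$ on $A^L$, with $L\le s^4$, such that all Hankel matrices of $P$ have nonnegative rank at most $s$, while every generator with at most $s^C$ states is at total variation distance at least $1-\exp(-s)$ from $P$.*

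*Proof.* Take $k=3$, a uniform formula $\varphi$, and the restriction $P$ of $P_\varphi$ to $A^L$. The second assertion is Theorem 4.7(a). Since the blocks are independent, it remains to bound the nonnegative rank of $S_\varphi$ at each position of one block.

Suppose first that the position is not after the end of $v_k$. We have
$$S_\varphi=\mathbf 1_\Omega\,(W-1)^2+\sum_{j\in J}\mathbf 1_\Omega\mathbf 1_{j\notin B}\cdot\mathbf 1_{j\in X\cap Y}.$$
In each term, the factor involving $X$ and $Y$ is nonnegative and depends only on the suffix. The other factor is a test. The nonnegative rank is therefore at most $R\,m^{O(1)}\le s$.

Suppose next that the position is after the end of $v_k$. Then the prefix determines $B$, and whether the string is a block. Since no two clauses have the same tuple, $B$ contains at most one element $(i,\sigma)$ for each $i$. Thus $|B|\le m$, and $B$ takes at most $(q+1)^m$ values. Fix one of them. Identity (5) holds with $K=B$. As in Lemma 3.3, it expresses $S_\varphi$ as a sum of $m^{O(1)}$ deterministic automata reading $xy$. Each has $2^m\,m^{O(1)}$ states, since it suffices to record $X\cap B$. By (2), the nonnegative rank is at most
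$$(q+1)^m\,2^m\,m^{O(1)}\le R\,m^{O(1)}\le s.\qquad\square$$

## 6. Proper learnability and extensions.

We may now prove the main results. In the following two theorems, the integers $s$, $L$, and $1/\varepsilon$ are given in unary. The output has rational entries, and its number of states is restricted only by the running time.

THEOREM 6.1. *Assume Hypothesis 2.3. No randomized polynomial-time algorithm solves the following problem with probability at least $3/4$. The input consists of $s$, $L$, and a $\mathbb Q$-automaton whose behavior $P$ is promised to be that of a generator of size at most $s$. The output is a generator whose distribution on $A^L$ is within total variation distance $1-1/s$ of $P$.*

*Proof.* Suppose that such an algorithm exists, and let $k\ge3$ be arbitrary. Choose $C$ so that, for large $s$, the algorithm takes at most $s^C$ steps on inputs of length at most $s^5$ which satisfy the promise. Choose $p$, $b$, and $\Delta$ as in §§3.1 and 4.1. Given a formula $\varphi$ of density $\Delta$, proceed as follows.

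1. Construct the $\mathbb Q$-automaton for $P_\varphi$ of Corollary 3.4.
2. Run the algorithm on it for $s^C$ steps, with $s=R^2$ and $L=T\ell$. The input has length $O(s^4)$. If the algorithm does not return a generator $G$, answer "unsatisfiable."
3. Estimate $\operatorname{ov}_L(P_\varphi,G)$ to within $1/(4s)$, with failure probability at most $1/12$. Answer "unsatisfiable" if and only if the estimate is less than $1/(2s)$.

For step 3, note that the overlap is the expectation of $\min(1,G(w)/P_\varphi(w))$, where $w$ is drawn from $P_\varphi$. Both probabilities can be computed exactly. The string $w$ can be drawn letter by letter, since $P_\varphi(ua)/P_\varphi(u)$ is the conditional probability of the next letter. Hence $O(s^2)$ samples suffice. As $s$ is polynomial in $n$, the whole procedure takes polynomial time.

If $\varphi$ is satisfiable, the promise holds by Corollary 3.4. With probability at least $3/4$ we then obtain a generator with overlap at least $1/s$. The answer is therefore "unsatisfiable" with probability at most $1/4+1/12=1/3$.

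If $\varphi$ is uniform, any generator returned in step 2 has at most $s^C$ states, and so has overlap at most $\exp(-s)$ by Theorem 4.7(a). The answer is then "unsatisfiable" with probability at least $11/12$. By Lemma 4.2, the procedure is a refuter for density $\Delta$. Since $k$ was arbitrary, this contradicts Hypothesis 2.3. □

THEOREM 6.2. *Assume Hypothesis 2.3. No randomized polynomial-time algorithm solves the following problem with probability at least $3/4$. The input consists of $s$, $L$, $1/\varepsilon$, and a $\mathbb Q$-automaton whose behavior $f$ is promised to be that of an acceptor of size at most $s$. The output is a positive automaton whose behavior $H$ satisfies $2^{-L}\sum_{w\in A^L}|H(w)-f(w)|\le\varepsilon$.*

*Proof.* Follow the preceding proof, with $f_\varphi$ as the target, $\ell$ as the length, and $\varepsilon=s^{-3}/2$. If $\varphi$ is satisfiable, the mean error is at most $s^{-3}/2$ with probability at least $3/4$. If $\varphi$ is uniform, it exceeds $s^{-3}$ by Theorem 4.7(b). To distinguish the two cases, write
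$$|H-f_\varphi|=(H-f_\varphi)+2\max(f_\varphi-H,0).$$
The mean of the first term can be computed exactly, because the sum of a behavior over $A^\ell$ is $\lambda(\mu(0)+\mu(1))^\ell\gamma$. The second term lies in $[0,2]$, so $O(s^6)$ uniform samples determine its mean to within $s^{-3}/5$, with failure probability at most $1/12$. Answering "unsatisfiable" when no positive automaton is returned, or when the estimate exceeds $3s^{-3}/4$, gives a refuter. □

We finally pass from automata to queries. A learner knows the bound $s$ on the size of the target and the length $L$. It may ask for the value of the target on any string. It may also propose a $\mathbb Q$-automaton and receive a string of length at most $L$ on which this automaton is wrong, if there is one. A learner of generators may in addition draw samples conditioned on any prefix of positive probability.

COROLLARY 6.3. *Assume Hypothesis 2.3, and allow all of these queries.*

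(a) *Hidden Markov models over two letters cannot be learned by hidden Markov models in time polynomial in $s$ and $L$, even to total variation distance $1-1/s$.*

(b) *Probabilistic acceptors over two letters cannot be PAC-learned by probabilistic acceptors in time polynomial in $s$, $L$, and $1/\varepsilon$, even under the uniform distribution on $A^L$. This holds whether the error is the mean absolute difference from the target or the probability of differing from it.*

*Proof.* A $\mathbb Q$-automaton for the target allows us to simulate every query in polynomial time. Multiplicity queries are answered by evaluation. Equivalence queries are answered by the usual breadth-first linear algebra, which finds a shortest counterexample [20]. Samples are drawn letter by letter, with exponentially small rounding error. A learner would therefore solve the problem of Theorem 6.1 or of Theorem 6.2. For the last assertion, note that acceptors take values in $[0,1]$, so the mean absolute difference is at most the probability of differing. □

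Under Hypothesis 2.3, then, the algorithms of [7] and [16] cannot be made proper. In the satisfiable case, $S_\varphi$ counts the accepting paths of a nondeterministic automaton, by Lemma 3.3. After division by $2|J|^2$, the proof of Theorem 6.2 thus shows, under the same hypothesis, that such path counts cannot be learned by nondeterministic automata to a prescribed mean absolute error. Our argument does not cover path counts when the error is the probability of differing, since a hypothesis may then be very large where it is wrong.

Some assumption is necessary in Theorems 6.1 and 6.2. If $\mathrm P=\mathrm{NP}$, an equivalent generator or acceptor of size $s$ can be found by search, because equivalence is decidable in polynomial time. We do not know whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ would suffice. Our lower bounds exceed every polynomial but are not exponential, and it remains open whether hidden Markov models can be properly learned with queries in quasi-polynomial time.

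## REFERENCES

[1] N. ABE AND M. K. WARMUTH, *On the computational complexity of approximating distributions by probabilistic automata*, Mach. Learning, 9 (1992), pp. 205–260.

[2] S. R. ALLEN, R. O'DONNELL, AND D. WITMER, *How to refute a random CSP*, in Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015, pp. 689–708.

[3] D. ANGLUIN, *Learning regular sets from queries and counterexamples*, Inform. and Comput., 75 (1987), pp. 87–106.

[4] L. BABAI, P. FRANKL, AND J. SIMON, *Complexity classes in communication complexity theory*, in Proc. 27th IEEE Symposium on Foundations of Computer Science, 1986, pp. 337–347.

[5] Z. BAR-YOSSEF, T. S. JAYRAM, R. KUMAR, AND D. SIVAKUMAR, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004), pp. 702–732.

[6] A. BEIMEL, F. BERGADANO, N. H. BSHOUTY, E. KUSHILEVITZ, AND S. VARRICCHIO, *Learning functions represented as multiplicity automata*, J. ACM, 47 (2000), pp. 506–530.

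[7] F. BERGADANO AND S. VARRICCHIO, *Learning behaviors of automata from multiplicity and equivalence queries*, SIAM J. Comput., 25 (1996), pp. 1268–1280.

[8] J. W. CARLYLE AND A. PAZ, *Realizations by stochastic finite automata*, J. Comput. System Sci., 5 (1971), pp. 26–40.

[9] A. DANIELY AND S. SHALEV-SHWARTZ, *Complexity theoretic limitations on learning DNF's*, in Proc. 29th Conference on Learning Theory, 2016.

[10] F. DENIS AND Y. ESPOSITO, *Learning classes of probabilistic automata*, in Proc. 17th Conference on Learning Theory, 2004.

[11] U. FEIGE, *Relations between average case complexity and approximation complexity*, in Proc. 34th ACM Symposium on Theory of Computing, 2002, pp. 534–543.

[12] S. FIORINI, S. MASSAR, S. POKUTTA, H. R. TIWARY, AND R. DE WOLF, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[13] H. FOURNIER, G. MALOD, M. SZUSTERMAN, AND S. TAVENAS, *Nonnegative rank measures and monotone algebraic branching programs*, in Proc. 39th Conference on Foundations of Software Technology and Theoretical Computer Science, 2019.

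[14] S. M. KAKADE, A. KRISHNAMURTHY, G. MAHAJAN, AND C. ZHANG, *Learning hidden Markov models using conditional samples*, in Proc. 36th Conference on Learning Theory, 2023.

[15] M. KEARNS, Y. MANSOUR, D. RON, R. RUBINFELD, R. E. SCHAPIRE, AND L. SELLIE, *On the learnability of discrete distributions*, in Proc. 26th ACM Symposium on Theory of Computing, 1994, pp. 273–282.

[16] A. LIU AND A. MOITRA, *Model stealing for any low-rank language model*, arXiv:2411.07536, 2024.

[17] E. MOSSEL AND S. ROCH, *Learning nonsingular phylogenies and hidden Markov models*, Ann. Appl. Probab., 16 (2006), pp. 583–614.

[18] N. NISAN, *Lower bounds for non-commutative computation*, in Proc. 23rd ACM Symposium on Theory of Computing, 1991, pp. 410–418.

[19] A. A. RAZBOROV, *On the distributional complexity of disjointness*, Theoret. Comput. Sci., 106 (1992), pp. 385–390.

[20] W.-G. TZENG, *A polynomial-time algorithm for the equivalence of probabilistic automata*, SIAM J. Comput., 21 (1992), pp. 216–227.

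[21] S. A. VAVASIS, *On the complexity of nonnegative matrix factorization*, SIAM J. Optim., 20 (2009), pp. 1364–1377.
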